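# Bounded Variance Estimation of a Negative Exponential Location: The Cost of a Guarantee Under Every Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu and Zhuang (2022) estimate the location $\mu$ of a negative exponential population with unknown scale $\sigma$ so that the variance is $b^2+o(b^2)$, using about $n^*=\sigma/b$ observations. We study how far this guarantee can be extended beyond the model. We require that, under the model and locally uniformly in $\mu$, the mean squared error be asymptotically at most $b^2$ after removal of a bias free from $\mu$. We also require that the variance be at most $M^2b^2$ under every distribution on the line. Such schemes exist for each $M\ge1$, but none is first-order efficient. The least achievable worst-case limit of $E[N]/n^*$ over the model, as $b\to0$, is $1+e^{-2M+o(M)}$ as $M\to\infty$. The lower bound covers all stopping rules, and the upper bound uses three sampling operations. With two operations the worst-case limit is infinite for every $M$.

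## 1. Introduction

An estimator of prescribed accuracy usually needs a sample size that depends on an unknown scale. Stein (1945) met this difficulty with two stages of sampling, and Anscombe (1953) and Chow and Robbins (1965) with purely sequential rules. Hall (1981, 1983) showed that triple sampling and acceleration retain the efficiency of those rules with far fewer sampling operations. Lower bounds over all procedures include those of Woodroofe (1985) for sequential point estimation and Lorden (1983) for multistage tests.

Hu and Zhuang (2022) combined acceleration with sampling $k$ observations at a time. Following Hu and Hong (2021), they applied their scheme to bounded variance point estimation (BVPE). Let $Y_1,Y_2,\ldots$ be i.i.d. from $NExp(\mu,\sigma)$, with density $\sigma^{-1}e^{-(y-\mu)/\sigma}I(y>\mu)$, and write $Y_{n:1}\le\dots\le Y_{n:n}$ for the order statistics. The variance of $Y_{n:1}$ is $\sigma^2/n^2$, which reaches a prescribed level $b^2$ at

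$$n^*=\sigma/b.$$

Their methodology $\mathcal Q(\rho,k)$ samples in groups of $k$ up to an estimate of $\rho n^*$ and finishes with one batch. It has the following properties.

**Theorem 1.1** (Hu and Zhuang, 2022, Theorem 4.1). *Fix $\mu,\sigma,k$ and $0<\rho<1$. Let the pilot size $m\to\infty$, with $n^*=O(m^r)$ for some $r>1$ and $\limsup m/n^*<\rho$. Then the final sample size $N$ satisfies $E_{\mu,\sigma}[N]=n^*+O(1)$, and $V_{\mu,\sigma}[Y_{N:1}]=b^2+o(b^2)$.*

This guarantee depends on the model, as do recent second-order results for shifted exponential populations (Rajput and Joshi, 2026). For a bound on the mean squared error, some restriction on the population is unavoidable. As in Bahadur and Savage (1956), an undetectable amount of mass can move the lower endpoint arbitrarily far. That argument does not apply to a bound on the variance, which only asks two independent runs to agree in mean square. Such a bound is a form of replicability in the spirit of Impagliazzo et al. (2022). One may therefore ask for the conclusion of Theorem 1.1 together with a variance bound that holds whatever the population is.

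Optimizing at a model subject to a bound elsewhere goes back to Hodges and Lehmann (1952); see also Bickel (1984). Baraud, Birgé and Sart (2017) and Baraud (2021) construct robust estimators that can converge faster than $n^{-1/2}$ in nonregular models. Their fixed-sample risk bounds grow with the distance from the model. We know of no earlier result on the sample size that a variance bound under every distribution requires in the present problem.

In this paper we impose the bound $M^2b^2$ under every distribution, keep the accuracy $b^2$ under the model in the sense of condition (A) below, and show the following.

1. First-order efficiency is then impossible, for every finite $M$ and any number of sampling operations.
2. The smallest relative excess over $n^*$ is $e^{-2M+o(M)}$ as $M\to\infty$.
3. Three operations attain this exponent. They also give $M=1$ at a constant multiple of $n^*$.
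4. Two operations cannot keep the expected sample size within a constant multiple of $n^*$ for all $\sigma$.

Section 2 defines the class of schemes and states the main result and the general lower bound. Sections 3 and 4 treat three and two operations. Section 5 contains the proofs, and Section 6 lists what remains open. Throughout, $C$ denotes an absolute constant that may change from line to line, and $C_0,C_1,\ldots$ are fixed absolute constants.

## 2. The General Class of Sampling Schemes

Let $Y_1,Y_2,\ldots$ be i.i.d. with an arbitrary distribution function $F$. A *scheme* is a family $(N,T)$ indexed by $b>0$. Here $N\ge1$ is a stopping time, finite w.p.1 under every $F$, and $T$ is a function of $Y_1,\ldots,Y_N$. Both may use randomization independent of the data. A scheme uses *at most $\ell$ operations* if it collects at most $\ell$ batches, the first of nonrandom size and each later one of a size fixed before that batch is observed.

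For $M\ge1$ we consider two conditions.

**(A)** For every $\sigma$ there are numbers $\beta=\beta(b,\sigma)$, free from $\mu$, such that for every compact interval $I$,
$$\limsup_{b\to0}\ \sup_{\mu\in I}\ b^{-2}E_{\mu,\sigma}[(T-\mu-\beta)^2]\le1.$$

**(B$_M$)** For all sufficiently small $b$, $\ \sup_F V_F[T]\le M^2b^2$, the supremum being over all distributions on the line.

Some condition on the bias is needed, since a constant has variance zero. Condition (A) holds for every location equivariant scheme with variance at most $b^2+o(b^2)$ under the model, and so for $\mathcal Q(\rho,k)$. We measure the cost of a scheme by

$$\mathcal R(\sigma,I)=\limsup_{b\to0}\ \sup_{\mu\in I}\frac{E_{\mu,\sigma}[N]}{n^*},\qquad \mathcal R=\sup_{\sigma,I}\mathcal R(\sigma,I).$$

Let $\kappa(M)$ be the infimum of $\mathcal R$ over all schemes satisfying (A) and (B$_M$). Let $\kappa_\ell(M)$ be the infimum over those using at most $\ell$ operations.

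**Theorem 2.1.** *There is an absolute constant $C$ such that, for every $M\ge1$,*
$$1+10^{-6}M^{-3}e^{-2M}\ \le\ \kappa(M)\ \le\ \kappa_3(M)\ \le\ 1+e^{-2M+CM^{4/5}},\qquad \kappa_2(M)=\infty .$$
*In particular $1<\kappa(1)<\infty$, and $M^{-1}\log\{\kappa(M)-1\}\to-2$ as $M\to\infty$.*

The lower bound needs only a very small departure from the model. For $Y\sim NExp(\mu,\sigma)$ and $d>0$, let $F_{\mu,d}$ be the distribution of
$$Y+db\,I(Y>\mu+b\log2).$$
This inserts a gap of length $db$ near the endpoint. It changes neither $\mu$ nor the density at $\mu$, and it moves the distribution by at most $db/\sigma$ in total variation.

**Theorem 2.2.** *Let $M\ge1$. Suppose that a scheme satisfies (A), and that*
$$\mathcal R(\sigma,I)<1+10^{-6}M^{-3}e^{-2M}$$
*for some $\sigma$ and some compact interval $I$ of positive length. Then, for every sufficiently small $b$, there is $\mu\in I$ such that $V_F[T]>M^2b^2$ for $F=F_{\mu,2M+2}$.*

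Thus every first-order efficient scheme satisfying (A), including $\mathcal Q(\rho,k)$, has a worst-case value of $V_F[T]/b^2$ that tends to infinity.

The exponent has a simple explanation. A gap of length $zb$ raises the standard deviation of the sample minimum to about $zb/2$. Under the model, a sample of size $n^*$ shows such a gap near its minimum with probability about $e^{-z}$. A scheme must therefore react to gaps with $z\approx2M$, and it pays for the false alarms.

## 3. Bounded Variance Point Estimation with Three Sampling Operations

### 3.1 A preliminary estimator

Fix integers $A\ge10$ and $L\ge\max\{A,100\}$. In this construction every observation is first moved to the nearest point of $[-L,L]$. The symbols $F$ and $Q(u)=\inf\{y:F(y)\ge u\}$ in its formulas refer to the clipped population. Define

$$K(F)=\frac{AL^2}{2}\int_{-L}^{L}e^{-L^2|F(y)-1/L|}\,dy,\qquad \phi_K(u)=Ku+2L^2(u-1/L)^+,$$

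$$\theta(F)=\sup_{0<u<1}\{Q(u)-\phi_{K(F)}(u)\}.\tag{3.1}$$

For smooth populations, $K(F)$ is close to $A$ times the slope of $Q$ near zero. The functional $\theta(F)$ is a version of the lower endpoint that a small amount of mass cannot move far. Its form is borrowed from the Lipschitz extension formula of McShane (1934).

For a batch of size $n$ with empirical distribution function $F_n$, put $K_n=K(F_n)$ and

$$\hat\theta_n=\max_{1\le j\le n}\Big\{Y_{n:j}-\phi_{K_n}\Big(\frac{j-1}{n}\Big)\Big\}.\tag{3.2}$$

The precision of $\hat\theta_n$ depends on how many order statistics compete for this maximum. We assess that from an earlier batch of size $m$, through

$$J=\max\Big\{1\le j\le1+\frac{4m}{L}:\ Y_{m:j}-Y_{m:1}\ge\frac{K_m(j-1)}{4m}\Big\},\qquad \hat H=K_m^2\frac Jm+L^{20}\frac{J^2}{m^2}.\tag{3.3}$$

**Theorem 3.1.** *There is an absolute constant $C_0$ with the following property. Let $s>0$ and $m\ge L^{50}$. Compute $\hat H$ from a batch of size $m$. Compute $\hat\theta_n$ from a fresh batch whose size $n\ge\max\{m,C_0\hat H/s^2\}$ is determined by the first batch. Then, for every $F$,*
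$$E_F[(\hat\theta_n-\theta(F))^2]\le s^2 .$$

### 3.2 The three-operation BVPE methodology

The methodology has constants $A$, $\gamma>0$, $0<\eta\le1$ and $z>0$. Let $L$ be the integer part of $b^{-1/100}$, with $b$ so small that $L\ge\max\{A,100\}$, and let $m_0=L^{50}$.

1. Take $m_0$ observations. Set $\hat\sigma=K_{m_0}/A$, $\ n_0=\lceil(1+\eta)\hat\sigma/b\rceil$ and $m=\max\{m_0,\lceil\hat\sigma/(Ab)\rceil\}$.
2. Take $m$ further observations and compute $\hat H$ from them.
3. Take $n=\max\{m,\ n_0-m,\ \lceil C_0\hat H/(\gamma b)^2\rceil\}$ further observations and compute $\hat\theta_n$ from them.

The final sample size is $N=m_0+m+n$. Let $X$ be the smallest of the first $n_0$ observations collected after operation 1. We use one of the estimators

$$T^{(0)}=\hat\theta_n,\qquad T^{(z)}=\min\big\{\hat\theta_n,\ \max\{X,\hat\theta_n-zb\}\big\}-b.\tag{3.4}$$

The second follows the sample minimum only while it stays near the preliminary estimator. This is the limited translation idea of Efron and Morris (1971).

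Call a population *regular* if, for some $\mu$, it has $F(\mu)=0$ and a continuous density $f$ on an interval $(\mu,\mu+h)$, with $f(\mu+)=1/\sigma\in(0,\infty)$. For such a population we again write $n^*=\sigma/b$. Every negative exponential population is regular.

**Theorem 3.2.** *For every $M\ge1$, the constants and the estimator $T$ in (3.4) can be chosen, depending only on $M$, so that the following hold.*

*(i) Condition (B$_M$) holds, and for each $b$ the sample size $N$ is bounded.*

*(ii) If $F$ has a finite lower endpoint $\mu$, then $E_F[(T-\mu)^2]\to0$ as $b\to0$.*

*(iii) If $F$ is regular, then $E_F[(T-\mu)^2]\le b^2$ for all sufficiently small $b$, and*
$$\limsup_{b\to0}E_F[N]/n^*\le1+e^{-2M+CM^{4/5}}.$$
*Both assertions in (iii) hold uniformly over bounded shifts of $F$.*

## 4. Bounded Variance Point Estimation with Two Sampling Operations

Under the model alone, a pilot of size $m\to\infty$ with $m=o(n^*)$ estimates $\sigma$ consistently, and a second batch then gives first-order efficiency. Under (B$_M$) the pilot must also inspect the lower tail, and it cannot see features of probability much below $1/m$. The next theorem gives the order of the resulting cost for each fixed $M$.

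**Theorem 4.1.** *Let $m=m(b)$ be the size of the first batch.*

*(i) Suppose that a scheme uses at most two operations and satisfies (A) and (B$_M$). For every $\sigma$, every compact interval $I$ of length at least $\sigma$, and all sufficiently small $b$,*
$$\sup_{\mu\in I}E_{\mu,\sigma}[N]\ge\max\Big\{m,\ \frac{n^{*2}}{225M^2m}\Big\}.$$

*(ii) If $m(b)\to\infty$, there is a two-operation scheme satisfying (A) and (B$_1$) such that, for every $\sigma$, every compact $I$ and all sufficiently small $b$,*
$$\sup_{\mu\in I}E_{\mu,\sigma}[N]\le3m+Cn^{*2}/m.$$

So two operations give the right order of sample size only if the pilot size is already of order $\sigma/b$. This requires knowing $\sigma$ up to a constant factor.

## 5. Proofs

### 5.1 Proof of Theorem 2.2

Dividing the data, $T$ and $b$ by $\sigma$, we may take $\sigma=1$. Subtracting $\beta$ from $T$, we may take $\beta=0$. Put
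$$\eta=10^{-6}M^{-3}e^{-2M},\qquad \delta=\frac1{16M},\qquad d=2M+2.$$
Replace $N$ by $\max\{N,\lceil\eta/b\rceil\}$ without changing $T$. Write $\tau=bN$, $X=Y_{N:1}$ and $\xi=(X-T)/b$. Then $\tau\ge\eta$. For small $b$ and all $\mu\in I=[a,a']$,

$$E_\mu[\tau]\le1+2\eta+b,\qquad E_\mu[(T-\mu)^2]\le(1+\eta)b^2.\tag{5.1}$$

*Step 1: a nearly efficient scheme must follow the sample minimum.* Give $\mu$ the uniform prior on $I$, and let $P,E$ refer to the joint distribution. We have $\mu\le X\le Y_{\lceil\eta/b\rceil:1}$, so the event $G=\{a+\sqrt b\le X\le a'\}$ has probability tending to one.

The likelihood at stopping is proportional to $e^{N\mu}I(\mu\le X)$. On $G$, the posterior density of $(X-\mu)/b$ is therefore at least $\tau e^{-\tau x}$ for $0\le x\le b^{-1/2}$. If $W$ is standard exponential, it follows that on $G$ the posterior mean of $(T-\mu)^2/b^2$ is at least
$$\tau^{-2}E_W\big[(W-\tau\xi)^2I(W\le\eta b^{-1/2})\big].$$
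For every real $s$, $E_W[(W-s)^2]=1+(s-1)^2\ge(1+s^2)/3$. Hence removing the indicator changes the last expectation by a factor $1+o(1)$, uniformly in $\tau\xi$. By (5.1),
$$E\big[\{\tau^{-2}+(\xi-\tau^{-1})^2\}I(G)\big]\le1+\eta+o(1).$$
Add $2E[\tau I(G)]\le2+4\eta+o(1)$ and subtract $3P(G)$. Since $\tau^{-2}+2\tau-3=(2\tau+1)(1-\tau^{-1})^2$, we obtain
$$E\big[\{(1-\tau^{-1})^2+(\xi-\tau^{-1})^2\}I(G)\big]\le5\eta+o(1).$$
Let $B=\{|1-\tau^{-1}|>\delta\}\cup\{|\xi-\tau^{-1}|>\delta\}$. Markov's inequality shows that, for small $b$, some $\mu\in I$ satisfies

$$P_\mu(B)\le6\eta/\delta^2.\tag{5.2}$$

*Step 2: inserting a gap.* Fix this $\mu$ and let $F=F_{\mu,d}$. Let $n_-$ be the least integer at least $1/\{(1+\delta)b\}$, and $n_+$ the greatest integer at most $1/\{(1-\delta)b\}$. Outside $B$,

$$n_-\le N\le n_+,\qquad |T-(X-b)|\le2\delta b.\tag{5.3}$$

Since $\{N>n_+\}\subset B$, the event $B$ is determined by the randomization and the first $n_+$ observations. The density of $F$ is at most $e^{db}$ times that of $NExp(\mu,1)$. Also $d/(1-\delta)\le2M+5/2$. So (5.2) gives
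$$P_F(B)\le e^{2M+5/2}\,6\eta/\delta^2\le\delta.$$

Put $y_0=\mu+b\log2$. Under $F$ we have $P_F(Y_{n:1}>y_0)=2^{-nb}$, and no observation falls in $(y_0,y_0+db)$. Hence each of the events
$$\{Y_{n_-:1}\le y_0\}\qquad\text{and}\qquad\{Y_{n_+:1}\ge y_0+db\}$$
has probability at least $\frac12-\delta$. By (5.3), each of the events
$$\{T\le y_0-b+2\delta b\}\qquad\text{and}\qquad\{T\ge y_0+db-b-2\delta b\}$$
has probability at least $\frac12-2\delta$. Therefore
$$V_F[T]\ge\Big(\frac12-2\delta\Big)\frac{(d-4\delta)^2b^2}{2}\ge\Big(1-\frac1{4M}\Big)\Big(M+\frac78\Big)^2b^2>M^2b^2.\qquad\blacksquare$$

### 5.2 Proof of Theorem 3.1

Write $K=K(F)$ and $\theta=\theta(F)$. Represent the clipped observations as $Y_i=Q(U_i)$ with i.i.d. uniform $U_i$. For a batch of size $n\ge L^{50}$, put
$$G_n(v)=n^{-1}\#\{i:U_i<v\},\qquad\Delta_n=\sup_v|G_n(v)-v|,\qquad\Omega_n=\{\Delta_n\le L^{-3}\}.$$
The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) states that $P(\Delta_n>x)\le2e^{-2nx^2}$. It gives

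$$E[\Delta_n^2]\le1/n,\qquad E[e^{4\sqrt n\Delta_n}]\le C,\qquad P(\Omega_n^c)\le2e^{-2\sqrt n}.\tag{5.4}$$

Since $\sup_y|F_n(y)-F(y)|\le\Delta_n$, the definition of $K$ yields

$$0<K,K_n\le AL^3\le L^4,\qquad|\log(K_n/K)|\le L^2\Delta_n.\tag{5.5}$$

Both $\phi_K(u)$ and $\phi_{K_n}(u)$ are at least $2L$ when $u\ge2/L$. Consequently

$$Q(0+)\le\theta\le Q(2/L),\qquad \hat\theta_n=\sup_{0<v<1}\{Q(v)-\phi_{K_n}(G_n(v))\}.\tag{5.6}$$

To verify the second formula, note that the supremum over $(U_{n:j-1},U_{n:j}]$ is the $j$th term of (3.2), with $U_{n:0}=0$. Points $v>U_{n:n}$ contribute at most $-L$. Both $\theta$ and $\hat\theta_n$ lie in $[-L,L]$.

**Lemma 5.1.** *For $a>1$, $x\ge0$ and $1\le j\le n$,*
$$P\{nU_{n:j}>x+a(j-1)\}\le\exp\{-(1-a^{-1})x-(j-1)(a-1-\log a)\}.$$
*Hence, for $a\ge3/2$, the variable*
$$Z_n(a)=\max_j\{nU_{n:j}-a(j-1)\}=n\sup_v\{v-aG_n(v)\}$$
*satisfies $P\{Z_n(a)>x\}\le Ce^{-(1-1/a)x}$.*

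**Proof.** Let $\lambda=x+a(j-1)$, which we may assume is less than $n$. The event says that a binomial $(n,\lambda/n)$ variable $S$ is at most $j-1$. Its probability is at most $a^{j-1}E[a^{-S}]\le a^{j-1}e^{-\lambda(1-1/a)}$, which is the first bound. Summing over $j$ gives the second. $\blacksquare$

For the given $m$, and with $\sup\emptyset=0$, define the nonrandom quantities
$$r=\max\Big\{\frac1m,\ \sup\Big\{0<v\le\frac3L:Q(v)>\theta+\frac{Kv}2\Big\}\Big\},\qquad H=K^2r+L^{20}r^2 .$$

**Lemma 5.2.** *For every $F$ and every nonrandom $n\ge m$, $\ E[(\hat\theta_n-\theta)^2]\le C_1H/n$.*

**Proof.** By (3.1), (5.5) and (5.6),
$$|\hat\theta_n-\theta|\le|K_n-K|+(K+2L^2)\Delta_n\le2L^6\Delta_n.$$
If $r>L^{-4}$, the mean squared error is therefore at most $4L^{12}/n\le4L^{20}r^2/n$.

Suppose now that $r\le L^{-4}$. We first show that the supremum in (3.1) may be restricted to $v\le r$. For $r<v\le3/L$ we have $Q(v)-\phi_K(v)\le\theta-Kr/2$. For $v>3/L$ we have $Q(v)-\phi_K(v)\le-3L$. This proves the claim.

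Put $D_n=\sup_{v\le r}|G_n(v)-v|$. On $\Omega_n$ we have $3K/4\le K_n\le2K$, and we treat three ranges of $v$ in (5.6).

- For $v\le r$, both $v$ and $G_n(v)$ are at most $1/L$. By (5.5),
$$|\phi_{K_n}(G_n(v))-\phi_K(v)|\le2K(D_n+rL^2\Delta_n)\le2K(D_n+\sqrt r\,\Delta_n).$$
- For $r<v\le3/L$,
$$Q(v)-\phi_{K_n}(G_n(v))\le\theta+\tfrac12Kv-\tfrac34KG_n(v)\le\theta+\frac{KZ_n(3/2)}{2n}.$$
- For $v>3/L$, we have $G_n(v)\ge2/L$, so the expression in (5.6) is at most $-L\le\theta$.

Thus, on $\Omega_n$,
$$|\hat\theta_n-\theta|\le2K(D_n+\sqrt r\,\Delta_n)+KZ_n(3/2)/n.$$
Doob's inequality for the martingale $\{G_n(v+)-v\}/(1-v)$ gives $E[D_n^2]\le4r/\{n(1-r)\}$. By (5.4), Lemma 5.1 and $r\ge1/n$, the event $\Omega_n$ contributes at most $CK^2r/n$ to the mean squared error. Its complement contributes at most $8L^2e^{-2\sqrt n}\le CL^2r^2/n$. $\blacksquare$

**Lemma 5.3.** *For every $F$, $\ E[H/\hat H]\le C_2$.*

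**Proof.** Let $R=mr/J$. Then $H/\hat H\le(K/K_m)^2R+R^2$. By (5.4) and (5.5), $E[(K/K_m)^4]\le C$. By the Cauchy–Schwarz inequality, it suffices to show that $E[R^2]\le C$.

If $r=1/m$, then $R\le1$. Otherwise choose $v\in(r/2,r]$ with $v\le3/L$ and $Q(v)>\theta+Kv/2$. Put $t=mv$ and $j=1+mG_m(v)$, and consider the event
$$\Lambda=\Omega_m\cap\{|j-1-t|\le t/10\}\cap\{U_{m:1}\le v/10\}.$$
On $\Lambda$ we have $j\le1+4m/L$ and $Y_{m:j}\ge Q(v)$. By (3.1), also $Y_{m:1}\le\theta+KU_{m:1}\le\theta+Kv/10$. Since $K_m\le e^{1/100}K$ and $j-1\le1.1t$ on $\Lambda$,
$$Y_{m:j}-Y_{m:1}>0.4Kv\ge\frac{K_m(j-1)}{4m}.$$
Hence $J\ge0.9t$ and $R\le2/0.9$ on $\Lambda$.

In all cases $R\le mr\le\min\{m,2t\}$. The binomial Chernoff bound and (5.4) now give
$$E[R^2]\le5+4t^2\big(2e^{-t/300}+e^{-t/10}\big)+2m^2e^{-2\sqrt m}\le C.\qquad\blacksquare$$

To prove Theorem 3.1, take $C_0=C_1C_2$ and condition on the first batch. The two lemmas give
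$$E[(\hat\theta_n-\theta)^2]\le C_1H\,E[1/n]\le\frac{C_1s^2}{C_0}E[H/\hat H]\le s^2.\qquad\blacksquare$$

### 5.3 Proof of Theorem 3.2

Apply Theorem 3.1 conditionally on operation 1. Since $\theta$ does not depend on $m$, we have $E_F[(\hat\theta_n-\theta)^2]\le\gamma^2b^2$. Also $|T^{(z)}+b+zb/2-\hat\theta_n|\le zb/2$. Thus, for every $F$,

$$V_F[T^{(0)}]\le\gamma^2b^2,\qquad V_F[T^{(z)}]\le(\gamma+z/2)^2b^2.\tag{5.7}$$

Since $\hat\sigma\le L^3$ and $\hat H\le2L^{20}$, both $N$ and $|T|$ are bounded by a fixed power of $1/b$ for small $b$. If $F$ has a finite lower endpoint $\mu$, then $\theta\to\mu$ by (5.6). This proves (ii) for either estimator.

For (iii) we need one more lemma.

**Lemma 5.4.** *Let $F$ be regular and $A$ fixed, and put $\sigma'=\sup_{0<u\le5/L}Q'(u)$. As $L\to\infty$, we have $\sigma'\to\sigma$ and $K\to A\sigma$. For all large $L$ and all $m,n\ge L^{50}$:*

*(a) $\theta=\mu$;*

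*(b) $0\le\hat\theta_n-\mu\le\sigma'Z_n(A/2)/n$ on $\Omega_n$;*

*(c) $P(\{J=j\}\cap\Omega_m)\le e^{-0.3(j-1)}$ for all $j\ge1$;*

*(d) $\hat H\le2A^2\sigma^2J/m$ on $\Omega_m\cap\{J\le\sqrt m\}$.*

*These statements are uniform over bounded shifts of $F$.*

**Proof.** For large $L$, clipping does not affect $Q$ on $(0,5/L]$. On this interval $Q'=\sigma+o(1)$, and $Q(0+)=\mu$. In the integral defining $K$, the set $\{y:0<F(y)\le2/L\}$ contributes
$$\int_0^{2/L}e^{-L^2|u-1/L|}Q'(u)\,du=2L^{-2}\{\sigma+o(1)\}.$$
The rest contributes at most $2Le^{-L}$. Thus $K\to A\sigma$, and by (5.5), $K_n=A\sigma+o(1)$ on $\Omega_n$.

For (a), use $Q(u)\le\mu+\sigma'u\le\mu+Ku$ when $u\le2/L$. Larger $u$ contribute at most $-L$ to (3.1).

For (b), the terms of (3.2) with $(j-1)/n\ge2/L$ are at most $-L$. For the other terms, $U_{n:j}\le3/L$ on $\Omega_n$. Hence $Y_{n:j}\le\mu+\sigma'U_{n:j}$, while $K_n\ge A\sigma'/2$. The lower bound follows from $\hat\theta_n\ge Y_{n:1}$.

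For (c), every index allowed in (3.3) has $U_{m:j}\le5/L$ on $\Omega_m$. Also $K_m/4>2\sigma'$. So $J=j\ge2$ forces $mU_{m:j}>2(j-1)$. Apply Lemma 5.1 with $a=2$ and $x=0$, noting that $1-\log2>0.3$.

For (d), use $L^{20}J/m\le L^{-5}$.

Only $Q'$ near zero and a bound on $|\mu|$ were used, which gives the uniformity. $\blacksquare$

Now let $F$ be regular, keep the constants fixed, and let $b\to0$. Given operation 1, $X=Q(U^*)$, where $U^*$ is the minimum of $n_0$ independent uniforms. Let $\Gamma$ be the event on which $\Omega_{m_0}$, $\Omega_m$ and $\Omega_n$ hold for the respective batches, $J\le\sqrt m$, and $U^*\le5/L$.

By (5.4) and Lemma 5.4, $P(\Gamma^c)=O(b^p)$ for every $p$. So $\Gamma^c$ contributes $o(1)$ to $E[N]$ and $o(b^2)$ to the mean squared error. On $\Gamma$, with $o(1)$ terms that have nonrandom bounds,

$$m=\{A^{-1}+o(1)\}n^*,\qquad n_0=\{1+\eta+o(1)\}n^*,\qquad\frac{X-\mu}b=\frac{1+o(1)}{1+\eta}\,n_0U^*.\tag{5.8}$$

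*The sample size.* Put $y=\gamma^2/(8C_0A^3)$. By (5.8) and Lemma 5.4(d), on $\Gamma$ and for small $b$,
$$\lceil C_0\hat H/(\gamma b)^2\rceil\le\frac{Jn^*}{2y},\qquad m\le\frac{n^*}2\le n_0-m.$$
Thus $m+n=n_0$ when $J\le y$, and $m+n\le n_0+Jn^*/(2y)$ otherwise. Since $m_0=o(n^*)$, Lemma 5.4(c) gives

$$\limsup_{b\to0}\frac{E[N]}{n^*}\le1+\eta+\frac1{2y}\sum_{j>y}je^{-0.3(j-1)}.\tag{5.9}$$

*Bounded $M$.* Take $A=10$, $\gamma=\eta=1$ and $T=T^{(0)}$. By (5.7), condition (B$_1$) holds. By Lemma 5.4(a), $E[(T-\mu)^2]\le b^2$ for small $b$. The right side of (5.9) is an absolute constant. After enlarging $C$, this proves the theorem for $1\le M\le M_0$, where $M_0$ is any absolute constant.

*Large $M$.* Take $T=T^{(z)}$ with $z\ge1$, and set $\gamma^2=32C_0A^3z$, so that $y=4z$. Write $\zeta=(\hat\theta_n-\mu)/b$. We claim that, on $\Gamma$,

$$\frac{(T-\mu)^2}{b^2}\le\Big(\frac{X-\mu}b-1\Big)^2+I(J>y)+\{1+(\zeta-z)^2\}I(\zeta>z).\tag{5.10}$$

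There are three cases.

- If $\hat\theta_n-zb\le X\le\hat\theta_n$, then $T=X-b$ and the first term suffices.
- If $X>\hat\theta_n$, then $X$ is not the minimum of all the observations in operations 2 and 3. So $m+n>n_0$ and $J>y$. Here $T+b=\hat\theta_n\in[\mu,X]$, and the first two terms suffice.
- If $X<\hat\theta_n-zb$, then $\zeta>z$ and $T-\mu=(\zeta-z-1)b$, so the third term suffices.

We now take expectations of the three terms over $\Gamma$. The first two moments of $n_0U^*$ tend to $1$ and $2$. By (5.8), the first term contributes at most
$$\frac{1+\eta^2}{(1+\eta)^2}+o(1)\le1-\frac\eta2+o(1).$$
The second contributes at most $Ce^{-z}$, by Lemma 5.4(c).

For the third, (5.8) gives $n\ge n_0-m\ge(1-A^{-1})\sigma'/b$ for small $b$. Lemmas 5.4(b) and 5.1 then yield
$$P(\{\zeta>x\}\cap\Gamma)\le Ce^{-(1-2/A)(1-1/A)x}\le Ce^{-(1-3/A)x}.$$
So the third term contributes at most $Ce^{-(1-3/A)z}$. Altogether,
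$$\limsup_{b\to0}b^{-2}E[(T-\mu)^2]\le1-\frac\eta2+C_3e^{-(1-3/A)z},$$
where $C_3$ does not depend on $A$, $z$ or $\eta$.

Finally choose
$$A=\lceil M^{1/5}\rceil,\qquad z=2M-2(512C_0)^{1/2}M^{4/5},\qquad\eta=4C_3e^{-(1-3/A)z}.$$
Take $M_0$ so large that $A\ge10$, $z\ge1$ and $\eta\le1$ whenever $M>M_0$. Then $\gamma\le(512C_0)^{1/2}M^{4/5}$, so $\gamma+z/2\le M$, and (5.7) gives (B$_M$). The mean squared error is below $b^2$ for small $b$. By (5.9),
$$\limsup_{b\to0}E[N]/n^*\le1+\eta+Ce^{-z}\le1+e^{-2M+CM^{4/5}}.$$
All estimates are uniform over bounded shifts of $F$. $\blacksquare$

### 5.4 Proofs of Theorems 4.1 and 2.1

**Proof of Theorem 4.1(i).** Again take $\sigma=1$. Let $\bar N=\sup_{\mu\in I}E_\mu[N]$. Then $\bar N\ge m$, and we may assume that $\bar N$ is finite. Put $h=1/m$ and choose $\mu$ with $\mu,\mu+h\in I$.

Let $\nu$ be $NExp(\mu,1)$ conditioned to lie below $\mu+h$, and define
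$$F_p=(1-p)\,NExp(\mu+h,1)+p\,\nu,\qquad0\le p\le p_1=1-e^{-h}.$$
Then $F_0=NExp(\mu+h,1)$ and, by lack of memory, $F_{p_1}=NExp(\mu,1)$. Write $P_p,E_p,V_p$ for sampling from $F_p$.

Let $D$ be the event that all pilot observations exceed $\mu+h$ and $N\le2\bar N$. Given the first of these conditions, the pilot is a sample from $F_0$. Since $N$ is determined by the pilot and the randomization, Markov's inequality gives
$$P_p(D)\ge\tfrac12(1-p)^m\ge\frac1{2e}.$$
Put $g(p)=E_p[T\mid D]$. By (B$_M$),

$$V_p[T\mid D]\le2eM^2b^2,\qquad|g(p)-E_p[T]|\le\sqrt{2e}\,Mb.\tag{5.11}$$

Given $D$, the pilot and the randomization have a distribution free from $p$. The estimator depends on them and on the next $\lfloor2\bar N\rfloor$ observations, which are i.i.d. from $F_p$. Thus $g$ is a polynomial. Each of these observations has Fisher information $1/\{p(1-p)\}$, so the Cramér–Rao inequality gives
$$|g'(p)|\le\sqrt{2e}\,Mb\,\Big\{\frac{2\bar N}{p(1-p)}\Big\}^{1/2},\qquad 0<p<p_1.$$
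The substitution $p=1-e^{-x}$ shows that
$$\int_0^{p_1}\{p(1-p)\}^{-1/2}dp=\int_0^h(e^x-1)^{-1/2}dx\le2\sqrt h.$$
By (A), the means of $T$ under $F_0$ and $F_{p_1}$ differ by at least $h-3b$ for small $b$. Together with (5.11) and $\bar Nh\ge1$, this yields
$$h\le3b+2\sqrt{2e}\,Mb+4\sqrt e\,Mb\sqrt{\bar Nh}\le15Mb\sqrt{\bar Nh}.$$
Hence $\bar N\ge n^{*2}/(225M^2m)$. $\blacksquare$

**Proof of Theorem 4.1(ii).** Take $A=10$ and let $L$ be the integer part of $m^{1/50}$. Compute $\hat H$ from the pilot, take $n=\max\{m,\lceil C_0\hat H/b^2\rceil\}$ further observations, and put $T=\hat\theta_n$. Theorem 3.1 gives (B$_1$). Together with Lemma 5.4(a), it gives (A) with $\beta=0$.

By Lemma 5.4(c) and (d), (5.4), and the bound $\hat H\le2L^{20}$, we have $E[\hat H]\le C\sigma^2/m$ for large $m$, uniformly over $\mu\in I$. Therefore
$$E[N]\le2m+1+C_0E[\hat H]/b^2\le3m+Cn^{*2}/m.\qquad\blacksquare$$

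**Proof of Theorem 2.1.** The lower bound on $\kappa(M)$ follows from Theorem 2.2. The upper bound on $\kappa_3(M)$ follows from Theorem 3.2, whose part (iii) includes (A) with $\beta=0$.

Consider a scheme with at most two operations that satisfies (A) and (B$_M$). Apply the first bound of Theorem 4.1(i) at a scale $\sigma_1$ and the second at a scale $\sigma_2$. The pilot size is the same in both. For small $b$, the product of the two ratios $\sup_{\mu\in I}E[N]/n^*$ is at least
$$\frac{mb}{\sigma_1}\cdot\frac{\sigma_2}{225M^2mb}=\frac{\sigma_2}{225M^2\sigma_1}.$$
Hence $\mathcal R^2\ge\sigma_2/(225M^2\sigma_1)$ for all $\sigma_1,\sigma_2$, and $\mathcal R=\infty$. $\blacksquare$

## 6. Concluding Remarks

Under condition (A), the variance guarantee of Hu and Zhuang (2022) can be extended to every population, but the first-order efficiency of their methodology cannot be kept. The loss decreases exponentially in the allowed ratio $M$ of standard deviations, with exponent exactly $2$. Three sampling operations are necessary to keep the worst-case loss finite, and they are enough to attain the exponent.

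Several questions remain open. We have not determined $\kappa(1)$, and our two bounds on $\log\{\kappa(M)-1\}$ differ by a term of order $M^{4/5}$. We do not know whether $\kappa_3(M)=\kappa(M)$ for fixed $M$, or whether the lower bounds persist when (A) is weakened to let the bias vary with $\mu$. Finally, the constants and the powers of $L$ in Section 3 were chosen to shorten the proofs. The construction shows what is attainable as $b\to0$, and a version for moderate sample sizes would need separate calibration.
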